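# A short proof of the characterization of circulant contractions of circulant clutters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Aguilera's theorem on contractions of the circulant clutter $\mathscr C_n^k$. For $1\le k<n$ and $|N|\le n-2$, it states that three conditions are equivalent: $\mathscr C_n^k/N$ is isomorphic to a circulant clutter; it has as many edges as vertices; $\lceil k|N|/n\rceil<k$ and $N$ is a union of disjoint directed cycles of equal length with steps $k$ and $k+1$. We read the directed cycles and the edges of the contraction off one undirected cycle with $2n$ nodes. The equivalence then comes down to the fact that a path has a perfect matching exactly when its number of nodes is even. We also recover the arithmetic relations among the parameters and the description of the vertices of the set covering polyhedron.

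*Keywords:* circulant clutter, contraction, directed cycle, perfect matching, set covering polyhedron.

## 1 Background and results

For $1\le k<n$, the circulant clutter $\mathscr C_n^k$ has as vertices the elements of $\mathbb Z_n=\{0,\dots,n-1\}$, and as edges the $n$ cyclic intervals $\{i+1,\dots,i+k\}$. The contraction $\mathscr C_n^k/N$ has vertex set $\mathbb Z_n\setminus N$, and its edges are the inclusion-minimal sets of the form $e\setminus N$, with $e\in E(\mathscr C_n^k)$. The set covering polyhedron of a clutter $\mathscr C$ with edge-vertex incidence matrix $A$ is
$$P(\mathscr C)=\{x: Ax\ge \mathbf 1,\ x\ge \mathbf 0\}.$$

The directed graph $G(\mathscr C_n^k)$ on $\mathbb Z_n$ has the arcs $(i,i+k)$ and $(i,i+k+1)$, whose *steps* are $k$ and $k+1$. A *cycle cover* of $N$ is a family of disjoint simple directed cycles of this graph whose vertex sets have union $N$. The length of a cycle is its number of arcs. Loops, which occur when $k=n-1$, count as cycles, and the empty family covers $\emptyset$.

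Throughout, $N$ is a proper subset of $\mathbb Z_n$, and we write
$$N=\{i_0<\dots<i_{m-1}\},\qquad B=\mathbb Z_n\setminus N=\{b_0<\dots<b_{n'-1}\},$$
with subscripts taken modulo $m$ and $n'=n-m$, respectively. We also set
$$n_1=\lceil km/n\rceil,\qquad k'=k-n_1 .$$

While classifying the ideal and minimally non ideal circulant clutters, Cornuéjols and Novick [8, lemma 4.5] showed that contracting one directed cycle gives a circulant clutter, apart from a degenerate case. Aguilera determined the possible lengths of such a cycle [1], and then characterized all circulant contractions by allowing several cycles. That characterization, theorem 1.3 below, was announced in [2] and published in full in [3]. The results stated here are known, and our contribution is the proof in section 2.

We begin with the structure of cycle covers.

**Theorem 1.1 (cf. theorems 1.4, 1.5 and lemma 1.6 in [2])** *If $1\le m\le n-1$ and $N$ has a cycle cover, then*
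$$\left\lceil \frac{km}{n}\right\rceil=\left\lfloor \frac{(k+1)m}{n}\right\rfloor, \tag{1}$$
*the cover is unique, and its arcs are the pairs $(i_j,i_{j+n_1})$.*

*The cover consists of $d=\gcd(m,n_1)$ cycles, each of length $m/d$ and with steps adding up to $nn_1/d$. Any $d$ cyclically consecutive elements of $N$ lie on different cycles.*

Conversely, if all the pairs $(i_j,i_{j+n_1})$ are arcs, they form a cycle cover, since they define a permutation of $N$. Equation (1) is the only restriction on the size of $N$:

**Theorem 1.2 (cf. theorem 1.7 in [2])** *For $0\le m\le n-1$, some $m$-element subset of $\mathbb Z_n$ has a cycle cover if and only if (1) holds.*

The main theorem ties cycle covers to contractions.

**Theorem 1.3 (cf. theorem 1.8 in [2])** *For $1\le k<n$ and $0\le m\le n-2$, these conditions are equivalent:*

*(a) $\mathscr C_n^k/N$ is isomorphic to $\mathscr C_p^q$ for some $1\le q<p$.*

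*(b) $\mathscr C_n^k/N$ has as many edges as vertices.*

*(c) $N$ has a cycle cover and $k'\ge1$.*

*When they hold, $p=n'$, $q=k'$, and all cycles of the cover have the same length.*

In [2], equality of the lengths is part of (c), and here it is a conclusion. The inequality $k'\ge1$ appears there as a standing hypothesis, in which $k'$ has to be read as $k-n_1$. It cannot be omitted: in $G(\mathscr C_6^2)$ two cycles of length 2 cover $N=\{0,1,3,4\}$, but the only edge of $\mathscr C_6^2/N$ is $\emptyset$.

Argiroffo and Bianchi [4] showed that the vertices of $P(\mathscr C_n^k)$ come from circulant contractions. We include a proof of their result, in the arithmetic form given to it by Aguilera.

**Theorem 1.4 (cf. theorems 1.9 and 1.10 in [2])** *Let $1\le k<n$, $x\in\mathbb R^n\setminus\{\mathbf 0\}$ and $N=\{i:x_i=0\}$. Then $x$ is a vertex of $P(\mathscr C_n^k)$ if and only if $m\le n-2$, the conditions of theorem 1.3 hold, $\gcd(n',k')=1$, and $x_i=1/k'$ for all $i\in B$.*

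Together with theorem 1.2, this gives at once:

**Corollary 1.5** *For $0\le m\le n-2$, some vertex of $P(\mathscr C_n^k)$ has exactly $m$ zero coordinates if and only if (1) holds, $k'\ge1$ and $\gcd(n',k')=1$.*

The route to theorem 1.3 laid out in [2] starts from the analysis of one cycle in [8], extends it to several interlaced cycles, and then passes to contractions. (We rely on [2] and on the restatement in [5, theorem 2], not having had access to the text of [3].) Later, Bianchi, Nasini, Tolomei and Torres [7] characterized the circulant minors of the wider class of circular matrices. They use a different directed graph, and a structure theorem from [6] that divides its circuits into blocks of three types. To relate their circuits to those of $G(\mathscr C_n^k)$, they invoke Aguilera's results [7, theorem 4.9].

Our proof uses none of these results. It does not treat a single cycle first, or compare one cycle with another. One parity argument gives the existence and uniqueness of the cover, and one count gives its shape and that of the contraction.

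Several ingredients have earlier sources. Turning cycle covers into perfect matchings by splitting vertices is standard. The parity argument is the one Gomory used to tile a chessboard with two squares of opposite colors removed (see [9]). The count in lemma 2.2 is a form of the one made for a single cycle in [8] (see also [2, proposition 1.3] and [6, lemma 4.1]). The edges that survive in a circulant contraction are identified in [5, remark 4], following [4]. What we believe to be new is the use of one cycle to carry both the arcs of $G(\mathscr C_n^k)$ and the edges of $\mathscr C_n^k$.

## 2 Cycles and contractions

Move an interval, the *window*, around $\mathbb Z_n$ by alternately adding an element at its front and dropping one at its back. Write $i^+$ for the *arrival* of $i$ and $i^-$ for its *departure*. If the size of the window alternates between $k$ and $k+1$, these $2n$ events occur in the cyclic order
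$$\dots,\ (i+k)^+,\ i^-,\ (i+k+1)^+,\ (i+1)^-,\ \dots$$
Let $H$ be the cycle whose *nodes* are the events and whose *links* join consecutive events. Each link carries the window present between its two events. We also let the link with ends $u^-$ and $v^+$ stand for the arc $(u,v)$:

| link | window | arc |
|---|---|---|
| from $(i+k)^+$ to $i^-$ | $\{i,\dots,i+k\}$ (*long*) | $(i,i+k)$ |
| from $i^-$ to $(i+k+1)^+$ | $\{i+1,\dots,i+k\}$ (*short*) | $(i,i+k+1)$ |

Thus the links correspond bijectively to the arcs of $G(\mathscr C_n^k)$, and the short windows are the edges of $\mathscr C_n^k$.

From a window $\{u,\dots,v\}$, the departures come in the order $u,u+1,\dots$ and the arrivals in the order $v+1,v+2,\dots$. So for any nonempty $S\subset\mathbb Z_n$, numbered cyclically as $s_0,s_1,\dots$, the window acts as a queue:

> **(Q)** If the window contains exactly $c$ elements of $S$, and $s_j$ is the next element of $S$ to depart, then those elements are $s_j,\dots,s_{j+c-1}$, and $s_{j+c}$ is the next element of $S$ to arrive.

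We call $b^+$ and $b^-$, for $b\in B$, the *$B$-nodes*.

**Lemma 2.1** *$N$ has a cycle cover if and only if the signs of the $B$-nodes alternate around $H$. The cover is then unique.*

**Proof.** A set of arcs forms a cycle cover of $N$ exactly when it avoids $B$ and has each element of $N$ once as a tail and once as a head. This says that the corresponding links form a perfect matching of the graph obtained from $H$ by deleting the $B$-nodes.

That graph consists of paths, possibly empty, one between each two consecutive $B$-nodes. A path has a perfect matching if and only if its number of nodes is even, and then it has just one. Since signs alternate along $H$, this number is even if and only if the two bounding $B$-nodes have opposite signs. ∎

**Lemma 2.2** *Let $M$ be the set of links of a cycle cover of $N$. Then (1) holds, and the window of every link outside $M$ contains exactly $n_1$ elements of $N$.*

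**Proof.** In going from one link outside $M$ to the next such link, we pass either one $B$-node or both ends of a link of $M$. In the second case one element of $N$ arrives and one departs. Hence the windows of all links outside $M$ contain the same number $r$ of elements of $N$.

On a link of $M$, the number is $r-1$ if the link follows a departure, and $r+1$ if it follows an arrival. So it is at most $r$ for all $n$ short windows, and at least $r$ for all $n$ long ones. Each element of $N$ lies in $k$ short and $k+1$ long windows, whence
$$\frac{km}{n}\le r\le\frac{(k+1)m}{n}.$$
These bounds differ by $m/n<1$, so both sides of (1) equal $r$. ∎

**Proof of theorem 1.1.** The lemmas give uniqueness and (1). Let $(i_j,v)$ be an arc of the cover, and consider the link of $H$ just before the link of this arc. It is outside $M$, so its window contains $n_1$ elements of $N$. The next two nodes are $i_j^-$ and $v^+$, in some order, so $v=i_{j+n_1}$ by (Q).

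The cycles therefore correspond to the orbits of $j\mapsto j+n_1$ on $\mathbb Z_m$, which are the $d$ residue classes modulo $d$. Finally, as $1\le n_1\le m$, each arc spans $n_1$ of the $m$ gaps between consecutive elements of $N$. A cycle of $m/d$ arcs thus goes $n_1/d$ times around $\mathbb Z_n$. ∎

**Proof of theorem 1.3.** Call $W\cap B$ the *trace* of the window $W$. Every long window contains a short one, so the edges of $\mathscr C_n^k/N$ are the minimal traces.

The $B$-nodes cut $H$ into *stretches* of links, on each of which the trace is constant. If a stretch begins with an arrival or ends with a departure, a neighboring stretch has a strictly smaller trace. Let $T_j$ be the trace just after $b_j^-$. We have shown:

> **(E)** Every edge of $\mathscr C_n^k/N$ equals $T_j$ for some $j$ such that the first $B$-node after $b_j^-$ is an arrival.

If $N$ has a cycle cover, the link just after $b_j^-$ is outside $M$ and has a short window. Lemma 2.2 then gives $|T_j|=k-n_1=k'$, and by (Q),
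$$T_j=\{b_{j+1},\dots,b_{j+k'}\}\qquad\text{for all } j. \tag{2}$$

(a) ⇒ (b). The clutter $\mathscr C_p^q$ has $p$ vertices and $p$ edges.

(b) ⇒ (c). There are $n'$ edges, so by (E) each of the $n'$ departures among the $B$-nodes is followed by an arrival. This accounts for all $2n'$ of the $B$-nodes, so their signs alternate, and lemma 2.1 gives a cycle cover. If $k'$ were $0$, then by (2) the only edge would be $\emptyset$, contrary to $n'\ge2$.

(c) ⇒ (a). Each $T_j$ contains an edge, which by (E) is some $T_l$. Both sets have $k'$ elements, so they coincide. Hence the edges are exactly the sets (2). Also $k'<n'$, because $b_j\notin T_j$. Thus $b_j\mapsto j$ is an isomorphism onto $\mathscr C_{n'}^{k'}$.

The number of vertices and the size of the edges force $p=n'$ and $q=k'$. The cycles have equal length by theorem 1.1. ∎

As an illustration, take $n=7$, $k=3$ and $N=\{0,3\}$. The cycle $H$ is
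$$[\,3^+\ 0^-\,]\ \ 4^+\ 1^-\ 5^+\ 2^-\ 6^+\ \ [\,3^-\ 0^+\,]\ \ 4^-\ 1^+\ 5^-\ 2^+\ 6^- .$$
The bracketed links are the arcs $(0,3)$ and $(3,0)$ of the cover. The other nodes alternate in sign, and the traces after their departures are $\{2,4\},\{4,5\},\{5,6\},\{6,1\},\{1,2\}$. These form a copy of $\mathscr C_5^2$.

## 3 Existence of cycles and vertices of the polyhedron

The two remaining theorems follow by standard arguments, which we give for completeness. For the first, we space the elements of $N$ evenly.

**Proof of theorem 1.2.** Necessity is part of lemma 2.2, and the case $m=0$ is trivial. Assume $m\ge1$ and (1), so that $k\le nn_1/m\le k+1$. The integers $a_j=\lfloor jn/m\rfloor$ are strictly increasing in $j$ and satisfy
$$a_{j+m}=a_j+n,\qquad a_j+k\le a_{j+n_1}\le a_j+k+1 .$$
Modulo $n$ they form an $m$-element set, which $a_j\mapsto a_{j+n_1}$ permutes along arcs of $G(\mathscr C_n^k)$. ∎

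For the second, we count tight constraints.

**Proof of theorem 1.4.** No element of $\mathbb Z_n$ lies in all the edges, so every point of $P(\mathscr C_n^k)$ has at least two nonzero coordinates. We may therefore assume $m\le n-2$. The face of $P(\mathscr C_n^k)$ on which the coordinates in $N$ vanish is a copy of $P(\mathscr C_n^k/N)$. So $x$ is a vertex if and only if its restriction $y$ to $B$ is a vertex of $P(\mathscr C_n^k/N)$.

Suppose $y$ is a vertex. It has no zero coordinate, so $n'$ linearly independent edge constraints are tight at $y$. By (E) there are at most $n'$ edges. Hence (b) holds, the incidence matrix $A$ of the contraction is nonsingular, and $Ay=\mathbf 1$. By theorem 1.3, $A$ is the matrix of $\mathscr C_{n'}^{k'}$, so $y=\mathbf 1/k'$. Conversely, if the contraction is isomorphic to $\mathscr C_{n'}^{k'}$ and $A$ is nonsingular, then $\mathbf 1/k'$ is a vertex.

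It remains to check that $A$ is nonsingular exactly when $g=\gcd(n',k')$ equals $1$. If $Az=\mathbf 0$, subtracting consecutive rows gives $z_{j+k'}=z_j$ for all $j$. For $g=1$ this makes $z$ constant, and hence zero. For $g>1$, any nonzero vector of period $g$ whose entries sum to zero over a period lies in the kernel of $A$. ∎
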